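\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Ls}{(-\Delta)^{s}}
\newcommand{\data}{Y^{(N)},X^{(N)}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

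\begin{document}

\title[Posterior contraction for the fractional Calder\'on problem]{An elementary proof of posterior contraction for the fractional Calder\'on problem with a single measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kow, Nurminen and Railo showed that, in the fractional Calder\'on problem with one noisy measurement, the posterior of a rescaled Gaussian prior contracts to the true potential at a logarithmic rate. We give a short self-contained proof. It needs no Caffarelli--Silvestre extension, Carleman estimate or doubling inequality, and no general contraction theorem. The main step is a proof of single-measurement stability from the binomial series and the heat kernel. It gives the rate $(\log N)^{-1/80}$ in every dimension, for every order $s\in(0,1)$, and for exterior data of arbitrary sign. We also make two corrections to the printed statement of the theorem and show that it fails without them.
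\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $0<s<1$, a bounded smooth domain $\Omega\subset\R^d$ with exterior $\Omega_e=\R^d\setminus\overline\Omega$, and a nonzero function $\phi\in C_c^\infty(\Omega_e)$. For a bounded potential $f\ge0$, let $u_f\in H^s(\R^d)$ be the solution of
\begin{equation}\label{eq:dirichlet}
(\Ls+f)u_f=0\ \text{ in }\Omega,\qquad u_f=\phi\ \text{ in }\Omega_e .
\end{equation}
The fractional Calder\'on problem with a single measurement asks for $f$, given
\begin{equation}\label{eq:G}
G(f)=\Ls u_f\big|_{\mD}
\end{equation}
on an open set $\mD\subset\Omega_e$. Uniqueness was proved in \cite{GSU20} for infinitely many exterior data and in \cite{GRSU20} for one. The corresponding logarithmic stability estimates are due to R\"uland and Salo \cite{RS20} and to R\"uland \cite{Rul21}.

Following the statistical approach of \cite{AN19,MNP21,GN20}, Kow, Nurminen and Railo \cite{KNR25} observe $G(f)$ at $N$ random points with Gaussian noise. Their main theorem says that the posterior concentrates within distance $C(\log N)^{-\mu}$ of the true potential, for some $\mu>0$. The purpose of this article is to prove that theorem by elementary means.

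The proof in \cite{KNR25}, the only one we know, rests on two substantial results. One is the general contraction theorem of Giordano and Nickl \cite{GN20}, which uses metric entropy and Hellinger tests. The other is the stability theorem of \cite{Rul21}. There, smallness of $u_{f_1}-u_{f_2}$ is propagated from $\mD$ to $\Omega$ through the Caffarelli--Silvestre extension, using \cite{RS20,GRSU20}, and the equation is then divided by $u_{f_1}$. Since $\phi$ may change sign, $u_{f_1}$ may have zeros. Their order is bounded by doubling inequalities, which come from a Carleman estimate. For $\phi\ge0$, positivity of the solution removes this last difficulty, as in \cite{DRR26}. For $d\ge3$, Prasad \cite{Pra26} recently excluded zeros of infinite order without the extension, by Carleman estimates of Jerison--Kenig type.

For the inverse problem, our main observation is that no bound on the order of vanishing is needed. We multiply $u_f$ by a narrow Gaussian centered at a point $x_0$. The equation forces a fixed fraction of the product to lie at frequencies that are polynomial in the inverse width of the Gaussian. At such frequencies the data determine $u_f$ and $\Ls u_f$ up to exponentially small errors. An exponentially small lower bound for $u_f$ near $x_0$ is therefore enough to read off $f(x_0)$. Both the lower bound and the recovery of low frequencies follow from one quantitative antilocality lemma, which we prove with the binomial series.

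This argument quantifies the uniqueness proof for continuous potentials in \cite{GRSU20}, which also uses antilocality only. Deducing antilocality from the kernel and polynomial approximation goes back to Riesz \cite{Rie38}; see also \cite{IM20,BS26}. The closest quantitative work is that of Garc\'ia-Ferrero and R\"uland \cite{GFR20}, who use the moment problem for several operators, including one-dimensional fractional ones. We need a version valid in all dimensions and on shrinking balls. We also borrow three classical devices: iterated mollifiers \cite[Chapter~I]{Hor90}, Ewald's splitting of a potential by the heat semigroup \cite{Ewa21}, and exponentially weighted heat bounds as in \cite{Dav89}.

For the statistical problem, we keep the usual scheme of bounding the numerator and denominator in Bayes' formula \cite{GGV00}, and we use the rescaling of the prior as in \cite{MNP21,GN20}. Tests and entropy are not needed. The data depend on $u_f$ through a bounded kernel, so the Cauchy--Schwarz inequality controls the likelihood uniformly over all potentials.

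Section~\ref{sec:main} states the results and explains two corrections to the statement in \cite{KNR25}. Section~\ref{sec:estimates} contains the estimates for the forward and inverse problems, and Section~\ref{sec:stat} derives the statistical results from them. The stability estimate is proved in Appendix~\ref{sec:appendix}.

\subsection*{Notations}
We write $\norm{\cdot}$ for the norm of $L^2(\R^d)$, $\norm{\cdot}_\infty$ for the supremum norm, and $B_r(x)$ for open balls, with $B_r=B_r(0)$. The Fourier transform is $\hat w(\xi)=\int e^{-i\xi\cdot y}w(y)\rmd y$, and $P_\lambda$ is the projection onto the frequencies $\abs{\xi}\le\lambda$. The space $H_0^\gamma(U)$ is the closure of $C_c^\infty(U)$ in $H^\gamma(\R^d)$. Functions in $L^2(U)$, and in the space $C(U)$ of bounded continuous functions, are real-valued and extended by zero. The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the fixed data of the problem. The relation $Z_N=O_{\mP}(b_N)$ means that $Z_N/b_N$ is bounded in probability.

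\section{Main results}\label{sec:main}

Throughout, $d\ge1$, $0<s<1$, $M_0>1$ and $0\not\equiv\phi\in C_c^\infty(\Omega_e)$. The sets $\Omega,\mO,\mD\subset\R^d$ are nonempty bounded smooth domains with $\overline\mO\subset\Omega$ and $\overline\Omega\cap\overline\mD=\emptyset$.

\subsection{The statistical model}
The model and the two assumptions below are those of \cite{KNR25}.

\begin{assumption}\label{assu:link}
The link function $\Phi\colon\R\to(0,M_0)$ is smooth, $\Phi(0)=1$, $\Phi'>0$, and every derivative of $\Phi$ is bounded.
\end{assumption}

A parameter $F\in C(\mO)$ gives the potential $f=\Phi\circ F$ on $\Omega$, and we put $\calG(F)=G(\Phi\circ F)$. For a true parameter $F_0$ and a fixed $\sigma>0$, the observations $(\data)=(Y_i,X_i)_{i\le N}$ are
\[
Y_i=\calG(F_0)(X_i)+\sigma W_i .
\]
Here the $X_i$ are uniform on $\mD$, the $W_i$ are standard normal, and all are independent. We write $\mP=\mP^N_{F_0}$ for the law of the observations. A prior $\Pi_N$ on $C(\mO)$ has the posterior
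\[
\rmd\Pi_N(F\mid\data)\ \propto\ \exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^N\big(Y_i-\calG(F)(X_i)\big)^2\Big)\rmd\Pi_N(F).
\]
Its image under $F\mapsto\Phi\circ F$ is denoted by $\tilde\Pi_N(\cdot\mid\data)$.

\subsection{Results with rescaled Gaussian priors}

\begin{assumption}\label{assu:prior}
We have $\beta>1+d/2$ and $\alpha>\beta+d/2$. The base prior $\Pi'$ is a centered Gaussian Borel measure on $C(\mO)$, carried by a separable linear subspace of $H_0^\beta(\mO)$. Its reproducing kernel Hilbert space $\mH$ embeds continuously in $H_0^\alpha(\mO)$.
\end{assumption}

Fix $\kappa\in[0,1]$, let $F'\sim\Pi'$, and set
\begin{equation}\label{eq:prior}
\delta_N=N^{-\frac{\alpha+\kappa}{2\alpha+2\kappa+d}},\qquad
a_N=\sqrt N\delta_N=N^{\frac{d}{4\alpha+4\kappa+2d}},\qquad
\Pi_N=\text{the law of }F'/a_N .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{assu:link} and~\ref{assu:prior} hold, let $F_0\in\mH$, and put $f_0=\Phi\circ F_0$. For every $D>0$ there is $C>0$ such that, as $N\to\infty$,
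\begin{equation}\label{eq:main}
\tilde\Pi_N\Big(f:\norm{f-f_0}_{L^\infty(\mO)}>C(\log N)^{-1/80}\ \Big|\ \data\Big)=O_{\mP}\big(e^{-DN\delta_N^2}\big).
\end{equation}
\end{theorem}

This is \cite[Theorem~2.3]{KNR25}, with the corrections described in Section~\ref{sec:remarks}. The exponent there is unspecified and depends on the data of the problem. We have not tried to optimize ours. The result on the posterior mean, \cite[Theorem~2.5]{KNR25}, follows in a few more lines.

\begin{theorem}\label{thm:mean}
In the setting of Theorem~\ref{thm:main}, let $\overline F_N$ be the mean of $\Pi_N(\cdot\mid\data)$. There is $C>0$ such that $\norm{\overline F_N-F_0}_\infty\le C(\log N)^{-1/80}$ with probability tending to one.
\end{theorem}

\subsection{Remarks on the hypotheses}\label{sec:remarks}
The printed statement of \cite[Theorem~2.3]{KNR25} differs from Theorem~\ref{thm:main} in two further respects. Both appear to be slips, and each makes the statement false if it is read literally.

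First, it asks only that $F_0\in H^\alpha(\mO)$ have support in $\mO$, with no relation to the prior. Assumption~\ref{assu:prior} allows priors whose draws all vanish at a point where $F_0\ne0$, and then the left side of \eqref{eq:main} is eventually $1$. Our hypothesis $F_0\in\mH$ is that of \cite{GN20}, on which the proof in \cite{KNR25} relies. It follows from the printed one when $\mH=H_0^\alpha(\mO)$. It also does so for the usual cut-off Whittle--Mat\'ern prior, if the cut-off equals $1$ on $\supp F_0$ \cite[Section~2.2.1]{GN20}.

Second, the printed statement pairs the prior for $\kappa=1$ with the sequence $\delta_N$ for $\kappa=0$, while its proof takes $\kappa=0$. Theorem~\ref{thm:main} covers both ways of removing the mismatch. The choice $\kappa=0$ gives the printed conclusion, and $\kappa=1$ treats the printed prior. The mixed version is excluded by the next proposition, because $N\delta_N^2$ is larger for $\kappa=0$ than for $\kappa=1$ by a positive power of $N$.

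\begin{proposition}\label{prop:tight}
In the setting of Theorem~\ref{thm:main}, suppose that $F_0=0$ and that $\mH\supset H_0^\alpha(B)$ for some ball $B\subset\mO$. There is $c>0$ such that for every $\eps>0$, with probability tending to one,
\[
\tilde\Pi_N\big(f:\norm{f-f_0}_{L^\infty(\mO)}>c\mid\data\big)\ge\exp\big(-N^{1+\eps}\delta_N^2\big).
\]
\end{proposition}

This proposition is not used in the proofs of the two theorems.

\section{Estimates for the fractional Schr\"odinger equation}\label{sec:estimates}

\subsection{Estimates for the forward problem}
Let $v\in L^2(\R^d)$ have compact support. The singular integral formula for $\Ls$ (see \cite{Kwa17}) gives, with a constant $c_{d,s}>0$,
\begin{equation}\label{eq:kernel}
\Ls v(x)=\int k_x(y)v(y)\rmd y\quad\text{for }x\notin\supp v,\qquad k_x(y)=-c_{d,s}\abs{x-y}^{-d-2s}.
\end{equation}
For $v\in L^2(\Omega)$ we denote this function on $\Omega_e$ by $Kv$. On a compact subset of $\Omega_e$, each derivative of $Kv$ is bounded by $C\norm v$, as one sees by differentiating under the integral (compare \cite[Lemma~2.3]{DRR26}).

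For $v\in H_0^s(\Omega)$ and a fixed small $\eps$ we have $\norm{P_\eps v}\le C\eps^{d/2}\norm v_{L^1}\le\frac12\norm v$, and hence $\norm v\le C\norm{(-\Delta)^{s/2}v}$. Let $0\le f\in L^\infty(\Omega)$ and $h\in L^2(\Omega)$. By the Lax--Milgram theorem, the equation $(\Ls+f)v=h$ in $\Omega$ has a unique solution $v=R_fh\in H_0^s(\Omega)$, and $\norm{R_fh}_{H^s}\le C\norm h$ with $C$ independent of $f$. Setting $v_f=-R_f(\Ls\phi|_\Omega)$, we obtain
\begin{equation}\label{eq:forward}
u_f=\phi+v_f,\qquad \norm{v_f}_{H^s}\le C,\qquad G(f)=\Ls\phi+Kv_f\ \text{ on }\mD .
\end{equation}
In particular, $G(f)$ is smooth and its point values make sense.

\begin{lemma}\label{lem:forward}
For each $F\in C(\mO)$ there is a linear map $T_F\colon C(\mO)\to L^2(\Omega)$ such that
\[
\norm{T_FH}\le C\norm H_\infty,\qquad
\norm{\calG(F+H)-\calG(F)-KT_FH}_{L^\infty(\mD)}\le C\norm H_\infty^2 ,
\]
with $C$ independent of $F$ and $H$.
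\end{lemma}

\begin{proof}
Put $f=\Phi\circ F$ and $\tilde f=\Phi\circ(F+H)$. Subtracting the two equations gives
\[
v_{\tilde f}-v_f=-R_f\big((\tilde f-f)v_{\tilde f}\big),
\]
so $\norm{v_{\tilde f}-v_f}\le C\norm H_\infty$. Insert this bound and $\tilde f-f=\Phi'(F)H+O(\norm H_\infty^2)$ on the right side. The claim follows with $T_FH=-R_f(\Phi'(F)Hv_f)$.
\end{proof}

\subsection{Stability estimates for the inverse problem}
The following estimate takes the place of \cite[Theorem~1]{Rul21} and of its refinement in \cite{KNR25}.

\begin{proposition}\label{prop:stability}
There is $r_0=r_0(d,s,\Omega,\mO,\mD,\phi,M_0)>0$ with the following property. If $f_1,f_2\colon\Omega\to[0,M_0]$ are $M$-Lipschitz and $0<r\le r_0$, then
\[
\norm{G(f_1)-G(f_2)}_{L^2(\mD)}\le\exp(-32r^{-80})
\quad\Longrightarrow\quad
\norm{f_1-f_2}_{L^\infty(\mO)}\le(4M+1)r .
\]
\end{proposition}

The proof is in Appendix~\ref{sec:appendix}. It uses the Lipschitz condition only to bound $\abs{f_j(x)-f_j(y)}$ for $\abs{x-y}\le r$. Thus $Mr$ may be replaced by the value at $r$ of any common modulus of continuity.

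\section{Statistical conclusions}\label{sec:stat}

\subsection{Posterior contraction rates}
We use three textbook facts about Gaussian measures; see \cite[Chapter~2]{GN21}. In the first two, $(Z_k)$ is a sequence of centered, jointly Gaussian variables.
\begin{itemize}
\item \emph{Fernique's theorem.} If $\sup_k\abs{Z_k}<\infty$ almost surely, then there are $C,c>0$ with $\Pr(\sup_k\abs{Z_k}>t)\le Ce^{-ct^2}$ for all $t>0$.
\item \emph{\v Sid\'ak's inequality.} $\Pr(\abs{Z_k}\le t_k\text{ for all }k)\ge\prod_k\Pr(\abs{Z_k}\le t_k)$ for all $t_k>0$.
\item \emph{The Cameron--Martin bound.} $\Pi'(F+V)\ge e^{-\norm F_\mH^2/2}\,\Pi'(V)$ for $F\in\mH$ and Borel sets $V=-V$.
\end{itemize}
Recall also that the standard deviation of a continuous linear functional of $F'$ is the norm of its restriction to $\mH$.

Write $a=a_N$, $\delta=\delta_N$ and $h_F=\calG(F)-\calG(F_0)$. Then
\[
\Pi_N(A\mid\data)=\int_AL_N\rmd\Pi_N\Big/\int L_N\rmd\Pi_N ,
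\]
where the likelihood ratio $L_N$ satisfies
\begin{equation}\label{eq:LR}
\log L_N(F)=\frac1\sigma\sum_{i=1}^NW_ih_F(X_i)-\frac1{2\sigma^2}\sum_{i=1}^Nh_F(X_i)^2,\qquad \bbE L_N(F)=1 .
\end{equation}
The first lemma controls the numerator.

\begin{lemma}\label{lem:likelihood}
We have
\[
\sup_{F\in C(\mO)}\Big|\log L_N(F)+\frac{N}{2\sigma^2\abs\mD}\norm{h_F}_{L^2(\mD)}^2\Big|=O_\mP(\sqrt N).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:forward}, $h_F(x)=\langle k_x,w\rangle_{L^2(\Omega)}$ with $w=v_{\Phi\circ F}-v_{f_0}$. Both factors are bounded in $L^2(\Omega)$, uniformly in $F$ and $x\in\mD$. The expression inside the absolute value equals
\[
\frac1\sigma\Big\langle\sum_iW_ik_{X_i},\,w\Big\rangle
-\frac1{2\sigma^2}\Big\langle\sum_i\big(k_{X_i}\otimes k_{X_i}-\bbE[k_{X_i}\otimes k_{X_i}]\big),\,w\otimes w\Big\rangle .
\]
The two sums do not depend on $F$. Their terms are independent and centered, with bounded second moments in the Hilbert spaces $L^2(\Omega)$ and $L^2(\Omega\times\Omega)$. So each sum has expected squared norm at most $CN$. Now apply the Cauchy--Schwarz and Markov inequalities.
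\end{proof}

The second lemma controls the denominator. The theorems need only the case $F_*=F_0$. Estimating small ball probabilities by \v Sid\'ak's inequality is a standard method; see \cite{LS01}.

\begin{lemma}\label{lem:evidence}
Let $F_*\in\mH$ be nonrandom, possibly depending on $N$, with $\norm{h_{F_*}}_\infty\le\delta$. Then, with probability tending to one and with $C$ independent of $F_*$,
\[
\int_{\{\norm{F-F_*}_\infty^2\le\delta\}}L_N\rmd\Pi_N\ge\exp\big(-(C+\norm{F_*}_\mH^2)a^2\big).
\]
\end{lemma}

\begin{proof}
We first show that $\Pi_N(V)\ge e^{-Ca^2}$ for large $N$, where
\[
V=\big\{H:\ \norm H_\infty^2\le\delta,\ \norm{KT_{F_*}H}_{L^\infty(\mD)}\le\delta\big\}.
\]
Take $\chi\in C_c^\infty(\Omega_e)$ equal to $1$ on $\mD$. Let $(e_k)_{k\ge1}$ be the real trigonometric orthonormal basis of an open cube containing $\overline\Omega\cup\supp\chi$, ordered by frequency. The map $\chi KT_{F_*}\colon\mH\to H^{2\alpha}(\R^d)$ has norm at most $C$, and $\mH$ embeds in $H_0^\alpha(\mO)$. Hence the Gaussian variables
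\[
Z_k=\langle F',e_k\rangle,\qquad Z_k'=\langle\chi KT_{F_*}F',e_k\rangle
\]
have standard deviations at most $Ck^{-\alpha/d}$ and $Ck^{-2\alpha/d}$, respectively.

Since $\alpha>d+\kappa$, we can fix $p\in(1,\alpha/d)$ with $2p-1>(\alpha+\kappa)/d$. Put $m=\lceil a^2/\log N\rceil$ and $t_k=\max(k,m)^{-p}$. By \v Sid\'ak's inequality, the event that $\abs{Z_k}\le t_k$ and $\abs{Z_k'}\le t_k^2$ for all $k$ has probability at least
\[
(cm^{-3p})^m\prod_{k>m}\Big(1-2\exp\big(-ck^{2(\alpha/d-p)}\big)\Big)^2\ge e^{-Ca^2}.
\]
On this event we sum the two Fourier series, using $\norm{e_k}_\infty\le C$. For $H=F'/a$ this gives
\[
\norm H_\infty^2+\norm{KT_{F_*}H}_{L^\infty(\mD)}\le Ca^{-2}m^{2-2p}+Ca^{-1}m^{1-2p}\le Ca^{2-4p}(\log N)^{2p}.
\]
By the choice of $p$, the right side is eventually less than $a^{-2(\alpha+\kappa)/d}=\delta$. This proves the bound on $\Pi_N(V)$.

The Cameron--Martin bound now gives $\Pi_N(F_*+V)\ge\exp(-(C+\norm{F_*}_\mH^2)a^2)$. By Lemma~\ref{lem:forward}, $\norm{h_F}_\infty\le C\delta$ for $F\in F_*+V$. Let $Q$ be $\Pi_N$ conditioned on $F_*+V$, and put $\bar h=\int h_F\rmd Q(F)$. Jensen's inequality and \eqref{eq:LR} yield
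\[
\log\int L_N\rmd Q\ge\frac1\sigma\sum_iW_i\bar h(X_i)-Ca^2 .
\]
The sum is centered with variance at most $CN\delta^2=Ca^2$. It therefore exceeds $-a^2$ with probability tending to one, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lip F$ be the Lipschitz constant of $F$ on $\R^d$. It is finite on $H_0^\beta(\mO)$, since $\beta>1+d/2$, and there it is a countable supremum of difference quotients. For $M\ge\Lip F_0$ put
\[
A_1=\{F:\norm{h_F}_{L^2(\mD)}>N^{-1/5}\},\qquad A_2=\{F:\Lip F>M\}.
\]
By Lemmas~\ref{lem:evidence} and~\ref{lem:likelihood}, there is $C_0$ such that, with probability tending to one,
\begin{equation}\label{eq:two}
\int L_N\rmd\Pi_N\ge e^{-C_0a^2},\qquad\int_{A_1}L_N\rmd\Pi_N\le e^{-cN^{3/5}} .
\end{equation}
By \eqref{eq:LR} and Fernique's theorem,
\[
\bbE\int_{A_2}L_N\rmd\Pi_N=\Pi_N(A_2)=\Pr(\Lip F'>Ma)\le Ce^{-cM^2a^2}.
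\]
Choose $M$ with $cM^2\ge C_0+D$. Since $a^2\le N^{1/3}$, these bounds and Markov's inequality give
\begin{equation}\label{eq:bad}
\Pi_N(A_1\cup A_2\mid\data)=O_\mP(e^{-Da^2}).
\end{equation}

Let $r=2(\log N)^{-1/80}$, so that $N^{-1/5}\le\exp(-32r^{-80})$. If $N$ is large and $F\notin A_1\cup A_2$, Proposition~\ref{prop:stability} gives
\begin{equation}\label{eq:good}
\norm{\Phi\circ F-f_0}_{L^\infty(\mO)}\le\big(4M\norm{\Phi'}_\infty+1\big)r .
\end{equation}
As $a^2=N\delta_N^2$, the theorem follows from \eqref{eq:bad} and \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take $D=C_0+2$ above. It suffices to bound the posterior expectation of $\norm{F-F_0}_\infty$. Outside $A_1\cup A_2$, the functions $F$ and $F_0$ take values in a fixed compact interval, on which $\Phi'\ge c$. So \eqref{eq:good} gives $\norm{F-F_0}_\infty\le Cr$ there. Next,
\[
\bbE\int\norm{F-F_0}_\infty^2L_N\rmd\Pi_N=\int\norm{F-F_0}_\infty^2\rmd\Pi_N\le C,
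\]
so by \eqref{eq:two} the posterior second moment of $\norm{F-F_0}_\infty$ is $O_\mP(e^{C_0a^2})$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality, $A_1\cup A_2$ contributes $O_\mP(e^{-a^2})$ to the expectation, and $e^{-a^2}=o(r)$.
\end{proof}

\subsection{Tightness of the probability bound}
We use rapidly oscillating potentials, in the spirit of the instability results of \cite{Man01,RS18}.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Here $f_0=1$. The solution $u=u_{f_0}$ is smooth in $\Omega$ by interior elliptic regularity, and it vanishes on no ball in $\mO$ by \eqref{eq:weak} below. After shrinking $B$, we may assume that $\abs u\ge c$ on $B$. Take $\psi,\chi\in C_c^\infty(B)$ with $\psi\not\equiv0$, $\norm\psi_\infty$ small, and $\chi=1$ near $\supp\psi$. For large $\tau$ set
\[
w=\tau^{-2s}\psi\cos(\tau x_1),\qquad f_*=1-\chi\,\frac{\Ls w+w}{u+w}.
\]
Taking Fourier transforms shows that $\Ls w=\psi\cos(\tau x_1)+o(1)$ uniformly and that $\norm{\Ls w}_{C^j}=O(\tau^j)$ for each $j$. Hence $\norm{f_*-1}_\infty\ge2c$ for some $c>0$, and $f_*$ takes values in a fixed compact subset of $\Phi(\R)$. Moreover, $F_*=\Phi^{-1}\circ f_*\in C_c^\infty(B)$ satisfies
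\[
\norm{F_*}_\mH\le C\norm{F_*}_{H^\alpha}\le C\tau^{\alpha+1},
\]
where the first inequality comes from the closed graph theorem.

Integration by parts in \eqref{eq:kernel} shows that $\Ls w=O(\tau^{-j})$ for every $j$, uniformly at positive distance from $\supp\psi$. In $\Omega$ we have
\[
(\Ls+f_*)(u+w)=(1-\chi)\Ls w .
\]
So $\norm{u_{f_*}-u-w}=O(\tau^{-j})$, and $h_{F_*}=Kw+O(\tau^{-j})=O(\tau^{-j})$ on $\mD$.

With $\tau=N^{\eps/(4\alpha+4)}$, Lemma~\ref{lem:evidence} therefore applies to $F_*$ for large $N$. With probability tending to one, the integral of $L_N$ over $\{\norm{\Phi\circ F-1}_\infty>c\}$ is at least $\exp(-CN^{\eps/2}a^2)$, while $\int L_N\rmd\Pi_N\le N$ by Markov's inequality. Dividing gives the claim.
\end{proof}

\appendix

\section{Technical proofs}\label{sec:appendix}

It remains to prove Proposition~\ref{prop:stability}. We start with quantitative antilocality: if $w$ and $\Ls w$ are very small on a small ball, then the low frequencies of $w$ are small.

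\begin{lemma}\label{lem:antilocal}
Let $R\ge1$, and let $w\in L^2(\R^d)$ be supported in $B_R(x_0)$ with $\norm w\le R$. For every real $m\ge m_0(d,s,R)$,
\[
\norm w_{L^2(B_{1/m}(x_0))}+\norm{\Ls w}_{L^2(B_{1/m}(x_0))}\le e^{-m^5}
\quad\Longrightarrow\quad\norm{P_mw}\le e^{-m}.
\]
\end{lemma}

\begin{proof}
Assume $x_0=0$, and put $h=1/(4m)$, $L=\lceil m^{9/2}\rceil$ and $\nu=d/2+s$. Let $\theta$ be the convolution of $L+1$ copies of a standard mollifier of radius $h/(L+1)$. It is a probability density supported in $\overline{B_h}$. Putting each Laplacian on a different factor shows that $\norm{\Delta^k\theta}_{H^2}\le m^{CL}$ for $0\le k\le L$. Let $w'$ be the restriction of $w$ to $B_{4h}$, and put
\[
z=\theta*(w-w').
\]
Then $\norm z_{L^1}\le C$, and $z$ is supported in $\{3h\le\abs y\le R+1\}$.

\emph{Step 1: negative powers of the distance.} Fix $x$ with $\abs x\le h$. For $k\le L$, the hypothesis and the Cauchy--Schwarz inequality give
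\[
\abs{\Delta^k\Ls z(x)}=\big|\big(\Delta^k\theta*\Ls w\big)(x)-\big(\Ls\Delta^k\theta*w'\big)(x)\big|\le m^{CL}e^{-m^5}.
\]
On the other hand, $\Delta_x^k\abs{x-y}^{-2\nu}=c_k\abs{x-y}^{-2\nu-2k}$, where $c_k=\prod_{i=0}^{k-1}4(\nu+i)(s+1+i)\ge1$. Write $t=t(y)=h^2\abs{x-y}^{-2}$. By \eqref{eq:kernel},
\begin{equation}\label{eq:negative}
\Big|\int t^{\nu+k}z\rmd y\Big|\le m^{CL}e^{-m^5}\qquad(0\le k\le L).
\end{equation}

\emph{Step 2: positive powers of the distance.} On $\supp z$ we have $2\eps\le t\le1$, where $\eps=\frac12h^2(R+2)^{-2}$. We claim that
\begin{equation}\label{eq:Ik}
\Big|\int t^\nu(1-t)^kz\rmd y\Big|\le C(1-\eps)^{L+k}\qquad\text{for all }k\ge0 .
\end{equation}
For $k>L$ this follows from $1-t\le(1-\eps)^2$. For $k\le L$, expanding $(1-t)^k$ and using \eqref{eq:negative} gives the bound $2^Lm^{CL}e^{-m^5}$. Since $L\log m=o(m^5)$, this is at most $4^{-L}\le(1-\eps)^{2L}$ for large $m$.

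For an integer $j\ge0$, the binomial series $t^{-\nu-j}=\sum_kb_{jk}(1-t)^k$ has nonnegative coefficients and converges uniformly on $[\eps,1]$. Multiply it by $h^{2j}t^\nu z$, integrate, and use \eqref{eq:Ik}:
\[
\Big|\int\abs{x-y}^{2j}z\rmd y\Big|\le Ch^{2j}(1-\eps)^L\sum_kb_{jk}(1-\eps)^k=C(1-\eps)^L\eps^{-\nu}(h^2/\eps)^j .
\]
Here $h^2/\eps$ is a constant and $\eps L\ge cm^{5/2}$. Thus, for large $m$,
\begin{equation}\label{eq:positive}
\Big|\int\abs{x-y}^{2j}z\rmd y\Big|\le C^je^{-cm^{5/2}}\qquad\text{for all }j\ge0\text{ and }\abs x\le h .
\end{equation}

\emph{Step 3: the Fourier transform.} Let $\mathbf e$ be a unit vector and take $x=\tau h\mathbf e$. Then
\[
q(\tau)=\int\big(\abs{x-y}^2-\abs x^2\big)^jz\rmd y=\int\big(\abs y^2-2\tau h\,\mathbf e\cdot y\big)^jz\rmd y
\]
is a polynomial of degree at most $j$. Expanding the first integrand and using \eqref{eq:positive}, we get $\abs q\le C^je^{-cm^{5/2}}$ on $[-1,1]$. By Chebyshev's bound for leading coefficients, the coefficient of $\tau^j$ has modulus at most $2^j\max_{[-1,1]}\abs q$. Therefore
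\[
\Big|\int(\mathbf e\cdot y)^jz\rmd y\Big|\le(Cm)^je^{-cm^{5/2}} .
\]
Summing the exponential series gives $\abs{\hat z(\xi)}\le\exp(Cm^2-cm^{5/2})$ for $\abs\xi\le m$. For these $\xi$ we also have $\abs{\hat\theta(\xi)}\ge\cos\frac14>\frac12$. Hence $\norm{P_mw}\le\norm{w'}+2\norm{P_mz}\le e^{-m}$ for large $m$.
\end{proof}

We now localize at an arbitrary point of $\mO$, which we take as the origin. All constants below are independent of this point. Fix $\rho>0$ with $3\rho<\operatorname{dist}(\mO,\partial\Omega)$. For small $r\in(0,\rho)$ put
\[
n=r^{-8},\qquad\lambda=n^2,\qquad\omega(x)=e^{-n\abs x^2},\qquad\eta=e^{-nr^2}=e^{-r^{-6}} .
\]
Thus $\omega\le\eta$ outside $B_r$, and every quantity of size $n^Ce^{-cn}$ is $O(\eta)$.

Multiplication by $\omega$ hardly moves frequencies on the scale $\lambda$:
\begin{align}
\norm{P_\lambda(\omega z)}&\le\norm{P_{2\lambda}z}+C\eta\norm z_{H^{-1}},\label{eq:low}\\
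\norm{(1-P_\lambda)(\omega z)}&\le\norm{(1-P_{\lambda/2})z}+C\eta\norm z .\label{eq:high}
\end{align}
To see this, note that $(2\pi)^{-d}\hat\omega$ is a Gaussian probability density with covariance $2nI$. So $\abs{P_{\lambda/2}\omega}\le1$ and $\norm{(1-P_{\lambda/2})\omega}_{C^1}\le Ce^{-n}$. Multiplication by $P_{\lambda/2}\omega$ shifts frequencies by at most $\lambda/2$, which gives the main terms. The rest of $\omega$ gives the error terms, because $C^1$ functions are multipliers on $H^{-1}$ and $P_\lambda\colon H^{-1}\to L^2$ has norm at most $2\lambda$.

For $0\le f\le M_0$, we write \eqref{eq:dirichlet} as an equation on $\R^d$. By \eqref{eq:forward},
\begin{equation}\label{eq:global}
\Ls u_f=-fv_f+g_f,\qquad\text{where }\norm{g_f}_{H^{-1}}\le C\ \text{ and }\ g_f=0\text{ in }B_{3\rho}.
\end{equation}
The next lemma replaces the doubling inequality.

\begin{lemma}\label{lem:frequency}
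For all sufficiently small $r$, uniformly in $0\le f\le M_0$,
\[
\norm{\omega u_f}\ge\eta^{1/2}\qquad\text{and}\qquad\norm{P_\lambda(\omega u_f)}\ge\tfrac12\norm{\omega u_f}.
\]
\end{lemma}

\begin{proof}
We drop the subscript $f$. For $m=2/r$ and small $r$, \eqref{eq:forward} gives
\[
\norm{P_mu}\ge\norm\phi-Cm^{-s}>e^{-m}.
\]
So the smallness hypothesis of Lemma~\ref{lem:antilocal} fails for $u$. Since $\abs{\Ls u}\le M_0\abs u$ in $\Omega$, it follows that
\begin{equation}\label{eq:weak}
(1+M_0)\norm u_{L^2(B_{r/2})}>e^{-32r^{-5}} .
\end{equation}
For small $r$ this gives $\norm u_{L^2(B_{r/2})}\ge\eta^{1/4}$. As $\omega\ge\eta^{1/4}$ on $B_{r/2}$, the first claim follows.

For the second claim, let $p_t$ be the kernel of $e^{t\Delta}$, and define
\[
J=\frac1{\Gamma(s)}\int_0^{n^{-2}}e^{t\Delta}\,t^{s-1}\rmd t,\qquad S=1-J\Ls .
\]
By \eqref{eq:global},
\begin{equation}\label{eq:split}
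u=Su-J(fv)+Jg .
\end{equation}
We estimate the three terms in turn.

The symbol of $S$ is $\Gamma(s)^{-1}\int_{\abs\xi^2/n^2}^\infty e^{-t}t^{s-1}\rmd t$, which lies between $0$ and $2e^{-\abs\xi^2/(2n^2)}$. For $\abs\xi\ge\lambda/2$ it is at most $2e^{-n^2/8}$. So \eqref{eq:high} gives
\[
\norm{(1-P_\lambda)(\omega Su)}\le C\eta .
\]

Since $\abs x^2\ge\abs y^2-2\abs y\abs{x-y}$, we have $\omega(x)\le e^{Cn\abs{x-y}}\omega(y)$ for $x\in\R^d$ and $y\in\Omega$. Also $\int p_t(x)e^{Cn\abs x}\rmd x\le C$ for $t\le n^{-2}$, by scaling. As $v$ is the restriction of $u$ to $\Omega$, Young's inequality gives $\norm{\omega e^{t\Delta}(fv)}\le C\norm{\omega u}$ for these $t$. Hence
\[
\norm{\omega J(fv)}\le Cn^{-2s}\norm{\omega u}.
\]

Finally, $g$ vanishes in $B_{3\rho}$. For $x\in B_\rho$ and $t\le1$ this gives
\[
\abs{e^{t\Delta}g(x)}\le C\norm{p_t}_{H^1(\{\abs y>\rho\})}\le Ce^{-c/t},
\]
so $\abs{Jg}\le Ce^{-cn^2}$ on $B_\rho$. Outside $B_\rho$ we use $\omega\le\eta$ and the bound $\norm{Jg}\le C$, which follows from \eqref{eq:split}. Thus $\norm{\omega Jg}\le C\eta$.

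Adding the three estimates and using the first claim, we obtain
\[
\norm{(1-P_\lambda)(\omega u)}\le C\big(n^{-2s}+\eta^{1/2}\big)\norm{\omega u}\le\tfrac12\norm{\omega u}
\]
for small $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Let $u_j,v_j,g_j$ correspond to $f_j$, and put $b_j=f_j(0)$ and $w=u_1-u_2$. By symmetry we may assume that $\norm{\omega u_2}\le\norm{\omega u_1}$. We apply $z\mapsto P_\lambda(\omega z)$ to the identity
\begin{equation}\label{eq:identity}
(b_1-b_2)u_1=(\Ls+b_1)u_1-(\Ls+b_2)u_2-(\Ls+b_2)w .
\end{equation}

By \eqref{eq:global}, $(\Ls+b_j)u_j=(b_ju_j-f_jv_j)+g_j$. The term in parentheses is bounded in $L^2$, and on $B_r$ its modulus is at most $Mr\abs{u_j}$. Also $\norm{\omega g_j}_{H^{-1}}\le Ce^{-cn}$, because $\omega$ and $\nabla\omega$ are $O(e^{-cn})$ outside $B_\rho$. Therefore
\[
\big\|P_\lambda\big(\omega(\Ls+b_j)u_j\big)\big\|\le Mr\norm{\omega u_1}+C\eta\qquad(j=1,2).
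\]

On $\mD$ we have $w=0$ and $\Ls w=G(f_1)-G(f_2)$. Apply Lemma~\ref{lem:antilocal} at a fixed point of $\mD$ with $m=2\lambda$, so that $m^5=32r^{-80}$. It gives $\norm{P_{2\lambda}w}\le e^{-2\lambda}$. By \eqref{eq:low},
\[
\big\|P_\lambda\big(\omega(\Ls+b_2)w\big)\big\|\le\big((2\lambda)^{2s}+M_0\big)e^{-2\lambda}+C\eta\le C\eta .
\]

Now \eqref{eq:identity} and Lemma~\ref{lem:frequency} yield
\[
\tfrac12\abs{b_1-b_2}\,\norm{\omega u_1}\le2Mr\norm{\omega u_1}+C\eta\le\big(2Mr+C\eta^{1/2}\big)\norm{\omega u_1}.
\]
Hence $\abs{f_1(0)-f_2(0)}\le4Mr+C\eta^{1/2}\le(4M+1)r$ for small $r$. Since the origin was an arbitrary point of $\mO$, the proof is complete.
\end{proof}

\end{document}
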